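# Knock-out tournaments with adversarial comparators: optimal error in polylogarithmically many rounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—A knock-out tournament follows a bracket fixed in advance and passes on only the winner of each match. With adversarial comparators, the usual bracket on $n$ inputs takes $\log n$ rounds and can miss the maximum by $\log n$. If inputs may be entered several times, the optimal error 2 is attainable, but the classical bracket that attains it takes $n-1$ rounds. We construct deterministic brackets with error 2 in $(\log n)^{2+o(1)}$ rounds and with error 3 in $(\log n)^{1+o(1)}$ rounds. The second exponent is optimal. As consequences, a fixed bracket of polylogarithmic depth matches the guarantee of the Scheffé tournament, and strategic voters can reach a Pareto-efficient choice among $n$ alternatives with polylogarithmically many majority votes.**

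## I. Introduction

The knock-out tournament is the most familiar way to choose one of many items by pairwise comparisons. Its schedule does not depend on the results, and nobody counts wins. The same binary trees describe legislative agendas, where the depth of the tree is the number of votes that may have to be held.

Knock-outs are unreliable when close comparisons can go either way, because a small loss in each round accumulates. Acharya, Jafarpour, Orlitsky and Suresh [1] met this difficulty in their study of adversarial comparators. To bound the error, they saved random inputs from each round and finished with a round-robin tournament. To reach the optimal error, they replaced the knock-out by quick-select.

We show that a pure knock-out can reach the optimal error in few rounds, with no randomness and no probability of failure, provided that an input may appear at several leaves. To our knowledge, the best previous bound was $n-1$ rounds for the optimal error, and polynomial in $n$ for every constant error. We reduce both to polylogarithmic.

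The main idea is to use the comparator's own inconsistency. If one input beats all others, every bracket containing it finds it. Otherwise the comparisons contain a cycle, and matches played on a cycle can simulate Boolean gates. We find a short cycle on which the bracket can learn enough about the remaining inputs, and from which it can direct them.

Section II reviews earlier work. Sections III and IV give the model and the main theorem. Section V contains the construction, and Section VI the applications.

## II. Related work

[1], [2], [3] study the number of comparisons needed for selection and sorting with adversarial comparators. [4], [5] study the number of parallel rounds. Their algorithms compute freely between comparisons. In that setting a single round of all pairwise comparisons, followed by counting, has error 2. A bracket has no such counting step.

[6] relate brackets, also called *voting trees*, to strategic voting. [7], [8], [9] show that the amendment agenda always selects an uncovered alternative, which in our model means error at most 2. Its bracket plays one input against each of the others and recurses on the $n-1$ winners, so it has $n-1$ rounds. Stacking $L$ layers of such brackets gives error $2L$ in about $Ln^{1/L}$ rounds.

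[10] ask how many alternatives the winner of a voting tree can be guaranteed to beat. They obtain a constant fraction in expectation with random trees. [11] give deterministic trees whose winner beats $\Omega(\sqrt n)$ alternatives. They also implement arithmetic on a directed triangle, and we borrow from them the idea of computing inside a cycle.

[12], building on the algebra of tournaments [13], shows that a large class of rules can be implemented when the depth is unrestricted. Related results for more general algebras appear in [14]. Lemma 4 below is a form of this known principle, and we include a proof along these algebraic lines. We apply it only to a constant number of inputs. Our contribution is the construction of small depth for $n$ inputs.

## III. Adversarial noise model

Each input has an unknown real value. If two values differ by more than 1, the comparator returns the input with the larger value. Otherwise an adversary chooses the winner. As in [1], the answers form a tournament: the adversary may choose them adaptively, but a repeated match has the same result. This holds in both applications of Section VI.

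The *error* of an output is the largest value minus the value of the output.

Write $x\succ y$ if $x$ beats $y$, and $x\succeq y$ if $x\succ y$ or $x=y$. These relations need not be transitive. A vertex $p$ is an *$R$-center* if for every vertex $x$ there is a sequence

$$p=w_0\succeq w_1\succeq\cdots\succeq w_R=x,$$

which we call a *route*. A winner's value is at least the loser's value minus 1, so an $R$-center has error at most $R$.

A 2-center is called a *king*, or an *uncovered* alternative. Every tournament has one, for example any vertex with the most wins.

## IV. Problem statement

### A. Brackets and networks

Let $xy$ be the winner of the match between $x$ and $y$, with $xx=x$. A *bracket* is a binary tree whose leaves are labelled by inputs, with repetitions allowed. Each internal node holds the product of its children. The number of *rounds* is the depth of the tree. The symbol $\prod$ denotes a balanced tree of products, and $\log$ has base 2.

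A *network* is a collection of brackets on the same inputs. Their outputs are called *wires*, and the depth of the network is the largest of their depths. Feeding one network into another adds the depths.

Every wire holds one of the inputs, but different wires may hold the same one. We therefore design networks for arbitrary *lists* $x_1,\dots,x_n$ of vertices of a tournament, with repetitions allowed. Graph notions applied to a list refer to the tournament on its distinct entries.

### B. Maximum selection

We seek one bracket for each $n$ that works for all tournaments.

**Theorem 1.** *For every $\epsilon>0$ there is a constant $C$ such that the following exist for every $n\ge2$.*

*(a) A bracket with at most $C\log^{2+\epsilon}n$ rounds whose winner is always a king. Its error is at most 2.*

*(b) A bracket with at most $C\log^{1+\epsilon}n$ rounds whose winner is always a 3-center. Its error is at most 3.*

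*(c) A bracket with at most $C\log^{1+\epsilon}n$ rounds whose winner, in every tournament on $n$ vertices, beats at least $n/5$ of them.*

### C. Blocks and shapes

The *top cycle* of a tournament is the strongly connected component whose vertices beat all other vertices. A *module* is a set $M$ such that each vertex outside $M$ either beats all of $M$ or loses to all of $M$. A module meets any subtournament in a module of that subtournament. A tournament is *prime* if each proper module has at most one vertex. The following facts are standard.

**Observation 2.** *Let $T$ be strongly connected with more than one vertex.*

*(i) Every vertex lies on a directed triangle.*

*(ii) The maximal proper modules, called blocks, partition $T$. The tournament on the blocks, called the quotient, is strongly connected and prime.*

*(iii) If an equivalence relation on $T$ is closed under coordinatewise products, then its classes are modules.*

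*Proof:* (i) By strong connectivity, some vertex beaten by $x$ beats some vertex that beats $x$.

(ii) Singletons are modules, so the blocks cover $T$. Suppose that distinct blocks $M,M'$ intersect. Their union is a module, hence all of $T$. Take $z\in M'\setminus M$ and suppose that $z$ beats all of $M$; the other case is symmetric. Each vertex of $M\setminus M'$ loses to $z$, hence to all of $M'$. This contradicts strong connectivity. The quotient inherits strong connectivity, and it is prime because the blocks are maximal.

(iii) If $u\sim v$ and $u\succ z\succ v$, then $u=uz\sim vz=z$. ∎

Consider a list whose top cycle has more than one vertex. Its *blocks* are those of its top cycle. Its *shape* records:

- which positions hold vertices of the top cycle;
- which of these positions lie in the same block;
- which blocks beat which.

The shape does not record matches inside a block.

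## V. Algorithms

### A. Lower bounds

**Observation 3.** *For $n\ge3$, no bracket guarantees error below 2. Any bounded error requires at least $\log n$ rounds.*

*Proof:* As in [1], let three inputs form a cycle and give all others much smaller values. The three can have values $0,1,2$, with any one of them having value 0. For the second claim, every input must label a leaf, since an omitted input could be far larger than the rest. ∎

Thus the error in Theorem 1(a) is optimal, and the exponent in Theorem 1(b) cannot be lowered below 1.

The construction has four parts.

- **Gadgets** apply any rule that depends only on the shape of a constant number of wires.
- **The frame** turns an $R$-center into a short cycle that can carry Boolean computation.
- **The center algorithm** uses that computation to turn an $R$-center into a 3-center, which stops the error from accumulating in a recursion.
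- **The pruning algorithm** finds a good quick-select pivot and shortens the list by a constant factor.

### B. Gadgets

**Lemma 4.** *Fix $m$. Let $f$ assign to each shape of a list $z_1,\dots,z_m$ a position in its top cycle. There is a bracket that outputs $z_{f(\sigma)}$ on every list of shape $\sigma$. If the top cycle is a single vertex, the bracket outputs that vertex.*

We call such a bracket a *gadget*. Its depth is bounded in terms of $m$ alone. We specify $f$ only on the shapes that can occur.

*Proof:* We first prove three facts about relations. Let $Q$ be a strongly connected tournament. Let $G$ be a direct product of strongly connected tournaments, with coordinatewise multiplication.

Any $\beta,\beta'\in G$ are joined by a chain $\beta=\beta_0,\dots,\beta_r=\beta'$ with $\beta_j\beta_{j+1}=\beta_{j+1}$, obtained by changing one coordinate at a time. Let $S\subseteq G\times Q$ be closed under products and project onto both factors. Its *fibers* are the sets $S_\beta=\{q:(\beta,q)\in S\}$.

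*Fact 1. If one fiber is $Q$, then $S=G\times Q$.*

Suppose that $S_\beta=Q$ and $\beta\beta'=\beta'$. If $q\in S_{\beta'}$ and $q'\succ q$, then $(\beta',q')=(\beta,q')(\beta',q)\in S$. Since $S_{\beta'}$ is nonempty and $Q$ is strongly connected, $S_{\beta'}=Q$. Now follow the chains.

*Fact 2. If every two elements of $Q$ share a fiber, then $S=G\times Q$.*

Suppose that every set of at most $k$ elements lies in a fiber, where $2\le k<|Q|$. For a set $K$ of size $k-1$, consider

$$\{(q,q'):K\cup\{q,q'\}\text{ lies in a fiber of }S\}\subseteq Q\times Q.$$

This relation is closed under products, because $xx=x$ for $x\in K$. It contains the diagonal, and its fiber over any $q\in K$ is $Q$. By Fact 1 it equals $Q\times Q$, so every set of $k+1$ elements lies in a fiber of $S$. By induction $Q$ is a fiber of $S$, and Fact 1 applies.

*Fact 3. If $Q$ is prime and some fiber has at least two elements, then $S=G\times Q$.*

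Let $E$ be the relation of sharing a fiber. It is reflexive, symmetric and closed under products, and so are its powers under composition. By Observation 2(iii) and primality, its transitive closure is $Q\times Q$. Hence $E^{2^j}=Q\times Q$ for some $j$.

If $j\ge1$, then any two elements share a fiber of $E^{2^{j-1}}$, so Fact 2 gives $E^{2^{j-1}}=Q\times Q$. Descending, $E=Q\times Q$. Now apply Fact 2 to $S$.

*Prescribing the block of the output.* Call a bracket *full* if it uses all $m$ positions. A full bracket outputs a vertex of the top cycle.

For a list of shape $\sigma$ with quotient $Q_\sigma$, map each vertex of the top cycle to its block. Map all other vertices to an extra element that loses to every block. This map respects products. So the block of the output of a full bracket $t$ depends only on $\sigma$, and we denote it by $t(\sigma)$.

Enumerate the distinct shapes as $\sigma_1,\dots,\sigma_N$, with quotients $Q_1,\dots,Q_N$. We claim that

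$$\{(t(\sigma_1),\dots,t(\sigma_N)):t\text{ full}\}=Q_1\times\cdots\times Q_N. \tag{1}$$

The left side is closed under products. It also projects onto each $Q_i$. Indeed, if $q\succ t(\sigma_i)$ and position $l$ lies in $q$, then $(tz_l)(\sigma_i)=q$, and $Q_i$ is strongly connected.

Suppose that the projection on the first $i-1$ coordinates is $G=Q_1\times\cdots\times Q_{i-1}$, but the projection on the first $i$ is not $G\times Q_i$. By Fact 3, the latter is the graph of a surjection $h:G\to Q_i$ that respects products.

There are a coordinate $j<i$ and a setting $\gamma$ of the other coordinates for which $h(\cdot,\gamma)$ is not constant on $Q_j$. By Observation 2(iii) and primality, it is injective. Let $\gamma\gamma'=\gamma$. For any $x\in Q_j$, choose $x'$ with $x\succ x'$. Then

$$h(x,\gamma)=h(x,\gamma')\,h(x',\gamma).$$

A product in a tournament equals one of its factors, and injectivity excludes the second. Thus $h(\cdot,\gamma')=h(\cdot,\gamma)$. Following chains backwards from $\gamma$ shows that $h$ depends only on coordinate $j$. We may therefore view $h$ as an isomorphism $Q_j\to Q_i$ with $t(\sigma_i)=h(t(\sigma_j))$ for every full $t$.

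Let position $l$ lie in block $q$ of $\sigma_j$, and choose a full $t$ with $q\succ t(\sigma_j)$. Then $(tz_l)(\sigma_i)=h(q)\ne t(\sigma_i)$, so $l$ lies in block $h(q)$ of $\sigma_i$. The same argument applies to $h^{-1}$. Hence $\sigma_i=\sigma_j$, a contradiction. This proves (1).

*Prescribing the output itself.* For each shape $\sigma$, fix a block $q_\sigma$ beaten by the block of position $f(\sigma)$. For each position $l$, let

$$b_l=(\cdots((z_lg_{l,1})g_{l,2})\cdots)g_{l,m}.$$

Use (1) to choose the full brackets $g_{l,r}$ so that the following hold for every $\sigma$.

- If $l=f(\sigma)$, then $g_{l,r}(\sigma)=q_\sigma$ for all $r$.
- Otherwise $g_{l,m}(\sigma)\succeq\cdots\succeq g_{l,1}(\sigma)$ is a route from $q_\sigma$ to the block of $z_l$. If $z_l$ is outside the top cycle, the route may end anywhere.

Such routes exist because $Q_\sigma$ is strongly connected and has at most $m$ vertices. In the first case $b_l=z_l$. In the second, $b_l$ lies in $q_\sigma$. Hence $\prod_l b_l=z_{f(\sigma)}$. This bracket is full, which also gives the last claim of the lemma. ∎

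### C. The frame

An *$R$-center network* outputs a wire $p$ and, for every $v\le n$, wires forming a route

$$p=w_{v,0}\succeq w_{v,1}\succeq\cdots\succeq w_{v,R}=x_v.$$

Fix a constant $R$, and suppose that we have such a network of depth $d$. Constants in $O(\cdot)$ may depend on $R$.

> **Algorithm $\mathcal A^{\rm frame}$**
>
> **input:** $x_1,\dots,x_n$
>
> 1. Run the network on $x_1,\dots,x_n$ to get $p$ and the $w_{v,j}$.
> 2. Let $y_v=px_v$. Run the network on $y_1,\dots,y_n$ to get a center $a$ and routes $W_v$ from $a$ to $y_v$.
> 3. Let $a_R=a$ and $a_0=p$. For $j=R-1,\dots,1$, let $a_j=\prod_v(a_{j+1}w_{v,j})$.
>
> **output:** $A=(a_0,\dots,a_R)$ and $W_1,\dots,W_n$

The depth is $2d+O(\log n)$.

The list $A$ is a route from $p$ to $a$. To see this, suppose that $a_{j+1}=w_{v,j+1}$ for some $v$, which holds for $j+1=R$. If some $w_{v',j}$ beats $a_{j+1}$, then $a_j$ is one such vertex. Otherwise $a_j=a_{j+1}=w_{v,j}$. In both cases $a_j\succeq a_{j+1}$, and $a_j$ is among the $w_{\cdot,j}$. Finally, $p\succeq a_1$.

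Every entry $w$ of $W_v$ is one of $y_1,\dots,y_n$. Thus

$$w\succeq p\ \text{ for all }w\in W_v,\qquad\text{and}\qquad x_v=y_v\ \text{ or }\ p\succ x_v. \tag{2}$$

If $a=p$, then (2) forces each route $W_v$ to be constant, so $p\succeq x_v$ for all $v$. We call this the *trivial case*. Every gadget below has $p$ among its inputs, so in the trivial case it outputs $p$.

Until stated otherwise, assume that $a\ne p$. Then $a\succ p$, so $A$ is strongly connected with more than one vertex. Call a list $B$ *attached* if $A\cup B$ is strongly connected and has no proper module containing $A$. The empty list is attached.

**Lemma 5.**

*(i) Each $W_v$ is attached, and so is any concatenation of attached lists.*

*(ii) Let $B$ be attached. If $z\in A\cup B$, or if $z$ beats one vertex of $A\cup B$ and loses to another, then $(B,z)$ is attached.*

*(iii) Let $B$ be attached and contain $W_v$. Then either $x_v$ loses to all of $A\cup B$, or $(B,x_v)$ is attached. In particular, the top cycle of $(A,B,x_v)$ is the union of $A$ and an attached list.*

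*(iv) If $B'\subseteq A\cup B$ and both $B,B'$ are attached, then vertices in different blocks of $A\cup B'$ are in different blocks of $A\cup B$.*

*Proof:* (i) The route $W_v$ starts in $A$, and each of its entries equals or beats $p$. So $A\cup W_v$ is strongly connected. Let $M$ be a module containing $A$. A first entry of $W_v$ outside $M$ would lose to its predecessor in $M$ and beat $p\in M$, which is impossible.

For a concatenation, the union of strongly connected sets containing $A$ is strongly connected. A module containing $A$ meets each of these sets in a module containing $A$, and so contains each of them.

(ii) Adding $z$ preserves strong connectivity. A module containing $A$ contains $A\cup B$, and then it must contain $z$.

(iii) This follows from (2) and (ii).

(iv) A block of $A\cup B$ does not contain $A$. It therefore meets $A\cup B'$ in a proper module, which lies within one block of $A\cup B'$. ∎

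### D. Computing inside a bracket

A *test* is a fixed Boolean function of the shape of a list of wires $(A,B,x_v)$. Here $B$ has constant length, contains $W_v$, and is attached whenever $a\neq p$.

**Lemma 6.** *Suppose that we are given polynomially many tests, and polynomially many attached lists $B_1,\dots,B_M$ of the same constant length. Suppose that a Boolean circuit of fan-in two and depth $O(\log n)$ computes an index $j$ from the test outcomes. Then a network of depth $O(\log n)$ on the given wires outputs $B_j$. In the trivial case all its outputs are $p$.*

*Proof:* Two gadgets on $A$ give wires $e_0,e_1$ in different blocks of $A$. We represent a bit $b$ by a wire holding $e_b$. Three operations then take constant depth.

*Reading.* Appending $e_0,e_1$ to the list of a test does not change its tournament. Both lie in the top cycle by Lemma 5(iii). A gadget therefore outputs $e_b$, where $b$ is the outcome of the test.

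*Boolean gates.* The shape of $(A,e_0,e_1,e_b,e_{b'})$ determines $b$ and $b'$. A gadget can output any Boolean function of them.

*Choosing.* Let $B,B'$ be attached. By Lemma 5(i) and (iv), the list $(A,B,B',e_0,e_1,e_b)$ is strongly connected, and $e_0,e_1$ lie in different blocks of it. Its shape determines $b$. One gadget per coordinate outputs $B$ if $b=0$ and $B'$ if $b=1$. The output is exactly one of these lists, so it is again attached.

Read all tests in parallel and simulate the circuit. Then use the bits of $j$ in a binary tree of choices, padded if necessary so that it has at least one level. ∎

We will choose indices by rules such as "the first index satisfying a condition" or "the $j$th such index." The conditions use a constant number of quantifiers and counts. These rules have polynomial-size circuits with a constant number of layers of AND, OR, NOT and threshold gates. Each such gate has a fan-in-two circuit of depth $O(\log n)$ [15], so Lemma 6 applies.

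### E. Center algorithm

Say that a triple $(i,t,v)$ *passes* if, in the list $(A,W_i,W_t,W_v,x_v)$, one of the following holds:

- $x_v$ is outside the top cycle;
- the quotient has a directed walk with one, two or three edges from the block of $y_i$ to the block of $x_v$.

This is a test.

> **Algorithm $\mathcal A^{\rm center}$**
>
> **input:** $x_1,\dots,x_n$
>
> 1. Run $\mathcal A^{\rm frame}$.
> 2. Find the first $i$ such that, for every $v$, some triple $(i,t,v)$ passes.
> 3. For each $v$, find the first such $t$ and select $(W_i,W_t)$.
> 4. Apply gadgets to $(A,W_i,W_t,W_v,x_v)$ to obtain a three-step route from $y_i$ to $x_v$.
>
> **output:** $y_i$ and these routes

**Lemma 7.** *An $R$-center network of depth $d$ on $n$ inputs yields a 3-center network of depth at most $2d+C_R\log n$.*

*Proof:* We first show that step 2 succeeds. Let $y_i$ be a king of $y_1,\dots,y_n$. For each $v$ there is a $t$ with $y_i\succeq y_t\succeq x_v$. If $x_v=y_v$, this is the definition of a king. Otherwise $y_v=p$, and we take $t=v$.

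If $x_v$ is in the top cycle and outside the block of $y_i$, this route gives a walk with one or two edges in the quotient. If it is in the block of $y_i$, Observation 2(i) gives a walk with three edges. So $(i,t,v)$ passes in every case.

Now take any passing triple. If $x_v$ is outside the top cycle, then $y_i\succ x_v$. Otherwise choose a walk as in the test, and take the first position in each of its intermediate blocks. Consecutive blocks of the walk are distinct, so these positions give a route from $y_i$ to $x_v$. Pad short routes with copies of $y_i$. The chosen positions lie in the top cycle and depend only on the shape, so gadgets implement step 4.

Lemma 6 implements steps 2 and 3. In the trivial case the output routes are $p,p,p,x_v$, which are also valid. ∎

Let $D(n)$ be the least depth of a 3-center network on $n$ inputs. It is nondecreasing because inputs may be repeated, and $D(2)=1$.

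**Lemma 8.** *For every $\epsilon>0$, $D(n)=O(\log^{1+\epsilon}n)$.*

*Proof:* Fix an integer $L\ge2$. Place $m^L$ inputs at the leaves of an $m$-ary tree with $L$ levels. At each internal node, run a 3-center network on the centers of its children. Concatenating routes gives a $3L$-center network of depth $L\,D(m)$. By Lemma 7,

$$D(m^L)\le 2L\,D(m)+C_{3L}\log(m^L).$$

Put $\alpha_k=D(2^{L^k})/L^k$. Then $\alpha_0=1$ and $\alpha_k\le2\alpha_{k-1}+C_{3L}$, so $\alpha_k\le(1+C_{3L})2^k$. For the least $k$ with $L^k\ge\log n$,

$$D(n)\le(1+C_{3L})(2L)^k\le 2L(1+C_{3L})(\log n)^{1+1/\log L}.$$

Choose $L\ge2^{1/\epsilon}$. ∎

This proves Theorem 1(b).

### F. Pruning algorithm

We reach error 2 through the quick-select argument of [1]. For an input $u$, let $N(u)$ consist of $u$ and the inputs that beat it.

**Observation 9.** *A king of $N(u)$ is a king of the whole list.*

*Proof:* It equals or beats $u$, and $u$ beats every input outside $N(u)$. ∎

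It remains to find a good pivot $u$ and to place $N(u)$ on fewer wires. Both steps must use only wins that are recorded in shapes.

Run $\mathcal A^{\rm frame}$ with $R=3$. For each $i$, apply gadgets to $(A,W_i,x_i)$ to get two wires:

- $s_i$ is $x_i$ if $x_i$ is in the top cycle, and is $p$ otherwise;
- $t_i$ lies in a block that beats the block of $s_i$.

Let $B_i=(W_i,s_i,t_i)$. The set $A\cup B_i$ is the top cycle of $(A,W_i,x_i)$, so $B_i$ is attached by Lemma 5(iii).

A *candidate* is a pair $(i,u)$, where $u$ is one of the wires $p,s_i,t_i$. It *removes* an index $v$ if, in the list $(A,B_i,W_v,x_v)$, either $x_v$ is outside the top cycle or the block of $u$ beats the block of $x_v$. This is a test, and removal implies $u\succ x_v$.

**Lemma 10.** *Outside the trivial case, some candidate removes at least $n/5$ indices.*

*Proof:* Let $V_0$ be the set of $v$ for which $x_v$ is outside the top cycle of $(A,W_v,x_v)$. Let $V_1$ be the set of remaining indices.

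We claim that any candidate $(i,p)$ removes every $v\in V_0$. Such an $x_v$ loses to all of $A$. In the test list, the block $M$ of $p$ does not contain $A$. As $A$ is strongly connected, $M$ beats some vertex of $A\setminus M$. Hence $x_v\notin M$. Since $p\succ x_v$, the index $v$ is removed. This settles the case $|V_0|\ge n/5$.

Now suppose that $|V_1|>4n/5$. For $i,v\in V_1$, the test list has vertex set $A\cup B_i\cup B_v$. This set is strongly connected and symmetric in $i$ and $v$. In it, the blocks of $x_i$ and $x_v$ are equal or one beats the other. By averaging, there is an $i\in V_1$ such that the block of $x_i$ equals or beats the block of $x_v$ for at least $|V_1|/2$ indices $v$.

When it beats that block, $(i,s_i)$ removes $v$. When the blocks are equal, Lemma 5(iv) shows that $t_i$ still lies outside the block of $x_i$. Since $t_i\succ x_i$, the candidate $(i,t_i)$ removes $v$. One of these two candidates therefore removes at least $|V_1|/4>n/5$ indices. ∎

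> **Algorithm $\mathcal A^{\rm prune}$**
>
> **input:** $x_1,\dots,x_n$, with $n\ge2$
>
> 1. Compute the frame and the lists $B_i$.
> 2. Find the first candidate $(i,u)$ that removes at least $n/5$ indices.
> 3. For $j\le\lfloor4n/5\rfloor$, let $v_j$ be the $j$th index that is not removed. If there are fewer than $j$ such indices, use the first.
>
> **output:** the pivot $u$ and the list $(ux_{v_j})_{j\le\lfloor4n/5\rfloor}$

**Lemma 11.** *$\mathcal A^{\rm prune}$ is computed by a network of depth $2D(n)+O(\log n)$. The entries of its output list form the set $N(u)$.*

*Proof:* For every candidate $(i,u)$ and every $v$, the list $(B_i,W_v,u,ux_v)$ is attached. Indeed, if $ux_v$ is not already in $A\cup B_i\cup W_v$, then it equals $x_v$, beats $u$, and loses to $p$ by (2). So Lemma 5(ii) applies. For each $j$, Lemma 6 selects the list corresponding to $(i,u,v_j)$, and we keep its last two wires.

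No index with $x_v\succeq u$ is removed, and there is such an index because $u$ is an input. At most $\lfloor4n/5\rfloor$ indices remain, so all of them occur among the $v_j$. Thus every element of $N(u)$ is output. Conversely, each $ux_v$ lies in $N(u)$.

In the trivial case all outputs equal $p$, and $N(p)=\{p\}$. ∎

*Proof of Theorem 1(a) and (c):* For distinct inputs, the pivot beats at least $n/5$ of them by Lemma 10. In the trivial case it beats $n-1$. Lemmas 8 and 11 now give (c).

For (a), apply $\mathcal A^{\rm prune}$ repeatedly until one wire remains. The lengths of the lists are fixed in advance, and there are $O(\log n)$ applications. By Observation 9, the last wire holds a king of the original list. The total depth is

$$O(\log n)\cdot\bigl(2D(n)+O(\log n)\bigr)=O(\log^{2+\epsilon}n).\qquad\blacksquare$$

These brackets have quasi-polynomially many leaves. We do not know whether error 2 is possible in $(\log n)^{1+o(1)}$ rounds, or whether a constant error is possible in $O(\log n)$ rounds.

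## VI. Density estimation and voting

Let $P_1,\dots,P_n$ be known densities, and let $\mu$ be the empirical distribution of $k$ independent samples from an unknown density $P_0$. For $i<j$, the Scheffé comparator [16] considers the set $S_{ij}=\{P_i>P_j\}$. It returns the candidate whose mass on $S_{ij}$ is closer to $\mu(S_{ij})$, breaking ties by index. Using one sample for all matches makes the answers a tournament.

**Corollary 12.** *A fixed bracket of Scheffé comparisons with $(\log n)^{2+o(1)}$ rounds outputs a candidate $P$ such that, with probability at least $1-\delta$,*

$$\|P-P_0\|_1\le9\min_{1\le i\le n}\|P_i-P_0\|_1+16\sqrt{\frac{\ln(n^2/\delta)}{2k}}.$$

*Proof:* Let $\Delta=\max_{i<j}|\mu(S_{ij})-P_0(S_{ij})|$. If $P_i$ beats $P_j$ on their set $S$, then

$$\|P_i-P_j\|_1=2|P_i(S)-P_j(S)|\le4|P_j(S)-\mu(S)|\le2\|P_j-P_0\|_1+4\Delta.$$

Hence $\|P_i-P_0\|_1\le3\|P_j-P_0\|_1+4\Delta$. Apply this twice along a route from the king to the best candidate. Hoeffding's inequality and a union bound control $\Delta$. ∎

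This is the guarantee of the full Scheffé tournament, obtained without counting wins. It is a statement about depth rather than running time. Unrestricted algorithms attain the factor 3 in nearly linear time [17].

Finally, consider an odd number of voters with strict, commonly known preferences over $n$ alternatives. Read a bracket from the root as an agenda: each majority vote chooses one of two subtrees, until a leaf is reached. Under sophisticated voting, each voter supports the subtree whose eventual outcome they prefer. By backward induction, the outcome is the winner of the bracket in the majority tournament [6].

**Corollary 13.** *There is an agenda with at most $(\log n)^{2+o(1)}$ votes whose sophisticated outcome is uncovered, and hence Pareto-efficient, for every preference profile.*

*Proof:* Use the bracket of Theorem 1(a). The number of votes held is at most its depth. If every voter prefers $y$ to $x$, then $y$ beats $x$ and every alternative that $x$ beats. So $x$ is not a king and cannot be the outcome. ∎
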